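# Sharp Contamination Bounds for Exposure Contrasts with Multiple Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a binary treatment is unconfounded and conditionally independent across units, a contrast in the number of treated neighbors is a convex average of unit-level spillover effects under arbitrary interference (Leung, 2024). We determine how much of this survives with $L\ge3$ treatment arms, under the same assumptions and positive propensities. A contrast that shifts one neighbor from arm $a$ to arm $b$, holding the other counts fixed, can have the wrong sign. We show that it averages the effects of chains of at most $L-1$ reassignments, with weight at most $(\sqrt\Lambda-1)/(\sqrt\Lambda+1)$ on chains that involve other arms. Here $\Lambda$ is the largest ratio between two neighbors' odds of $b$ against $a$. This yields a bias bound whose constant does not depend on the number of neighbors, and we prove that the constant is optimal for every $L$ and $\Lambda$. For partially ordered arms, we characterize the count contrasts that preserve the sign of monotone spillovers under all such assignment mechanisms. If every arm is occupied at both exposures, there are none for $L\ge4$.

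**JEL Codes:** C21, C31

**Keywords:** interference, multiple treatments, contamination bias, coupling

## 1 Introduction

Suppose each of $n$ units receives one of $L$ treatments, and the outcome $Y_i$ of unit $i$ may depend on all $n$ assignments. Let $T_i$ record how many of $i$'s neighbors are in each arm, and let $\mathcal C_i$ be a set of controls. For two count vectors $t,t'$ and a set $\mathcal I$ of egos, the *exposure contrast* is

$$
\tau(t,t')=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\tau_i(t,t'),\qquad 
\tau_i(t,t')=\mathbf E[Y_i\mid T_i=t,\mathcal C_i]-\mathbf E[Y_i\mid T_i=t',\mathcal C_i].
$$

In the leading case, $t$ has one more neighbor in arm $b$ than $t'$ and one fewer in arm $a$. If $a$ is the control arm, this is the nonparametric counterpart of the coefficient on the arm-$b$ count in a regression on all treated counts. One would like to read it as the effect of switching a neighbor from $a$ to $b$.

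For $L=2$, Theorem 1 of Leung (2024) justifies this reading. If treatments are unconfounded and conditionally independent, the contrast is a convex average of such effects, whatever the form of interference and however much propensities differ across neighbors. Many studies have more arms, however. Cai, de Janvry and Sadoulet (2015), for instance, offer both simple and intensive information sessions. We ask how far the theorem extends in $L$. Throughout, we keep its assumptions on assignment and require positive propensities.

The conclusion already fails with three arms and two neighbors. Holding fixed *how many* neighbors are in a third arm does not hold fixed *which* neighbors they are, so heterogeneous effects of that arm leak into the contrast.

Our first result describes what the contrast measures instead. It is a convex average of the effects of *chains*, in which one neighbor moves from $a$ to another arm, displacing a second neighbor, and so on until someone moves into $b$. No arm is visited twice. The total weight on chains other than a direct switch from $a$ to $b$ is at most

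$$
\omega(\Lambda)=\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1},
$$

where $\Lambda$ is the largest ratio between two neighbors' odds of $b$ against $a$. The bound depends on neither the number of neighbors nor the propensities for the other arms.

It follows that $\tau_i(t,t')$ lies within $(L-2)\,\omega(\Lambda)\,\Psi$ of a convex average of the intended effects, where $\Psi$ is the largest effect of exchanging two neighbors' treatments. Our second result is a matching lower bound. For every $L\ge3$ and $\Lambda>1$, the constant $(L-2)\omega(\Lambda)$ cannot be reduced, even for additive outcomes.

Our third result concerns partially ordered arms, such as doses. We characterize the pairs $(t,t')$ for which monotone spillovers guarantee $\tau(t,t')\ge0$ at all propensities. When every arm is occupied at both exposures, only one case remains beyond $L=2$: three ordered arms, with the count shifted from the lowest to the highest. For every pair outside our characterization, there are propensities and a monotone binary outcome with a contrast arbitrarily close to $-1$.

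**Related Literature.** Aronow and Samii (2017) and Vazquez-Bare (2023) develop the exposure approach to spillovers, and Sävje (2024) studies estimation when exposures are misspecified. The closest paper is Leung (2024), from whom we take the framework and the use of couplings to interpret contrasts. His sign reversal for counts relies on dependent assignments, whereas ours occur under independence.

Goldsmith-Pinkham, Hull and Kolesár (2024) introduce the term contamination bias for regressions on multiple treatments without interference. Their bias comes from the linear specification and disappears under nonparametric adjustment. Ours is a property of the nonparametric estimand itself.

The two-arm theorem rests on Efron (1965). With more arms, our assignment model is the competing urn model with non-identical balls. Kahn and Neiman (2012) prove correlation inequalities for its counts, and Chan (2025) proves a normalized matching property, a form of stochastic monotonicity for the contents of one urn. For exact counts, such one-urn monotonicity also follows from Borcea, Brändén and Liggett (2009). By induction on $L$, it would give the existence of *some* chain coupling, but with no bound on the weight of indirect chains. To our knowledge, that bound, the sharp bias constant and the characterization for ordered arms are new.

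**Outline.** Section 2 gives the setup. Section 3 treats contrasts that shift one neighbor, and Section 4 treats ordered arms. Section 5 concludes. Appendix A contains supporting lemmas and Appendix B the proofs.

## 2 Setup

Let $\mathcal L$ be a set of $L\ge2$ arms and $\mathbf D\in\mathcal L^n$ the assignment vector. Unit $i$ has integrable potential outcomes $Y_i(\mathbf d)$ for $\mathbf d\in\mathcal L^n$, and $Y_i=Y_i(\mathbf D)$. Each ego $i\in\mathcal I$ has a fixed set $B_i$ of $m$ neighbors. Egos of other degrees can be treated separately and the results averaged. The exposure is

$$
T_i=\big(|\{j\in B_i: D_j=c\}|\big)_{c\in\mathcal L}.
$$

A *count vector* is a vector of nonnegative integers indexed by $\mathcal L$ that sums to $m$.

**Assumption UC.** For each $i\in\mathcal I$, $Y_i(\cdot)$ is independent of $\mathbf D$ given $\mathcal C_i$.

**Assumption CI.** For each $i\in\mathcal I$, the assignments $D_1,\dots,D_n$ are independent given $\mathcal C_i$, and $p_{jc}=\mathbf P(D_j=c\mid\mathcal C_i)>0$ for all $j\in B_i$ and $c\in\mathcal L$.

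These cover stratified experiments with independent draws and observational studies with independent selection on observables. We work conditionally on $\mathcal C_i$ and often suppress $i$.

An *allocation* is a vector $x\in\mathcal L^{B_i}$. Given $T_i=t$, the neighbors' treatments have distribution

$$
\mu_t(x)\ \propto\ \mathbf 1\{x\text{ has counts }t\}\prod_{j\in B_i}p_{jx_j}.
$$

Define the mean response $y_i(x)=\mathbf E[Y_i(x,\mathbf D_{-B_i})\mid\mathcal C_i]$. A difference $y_i(z)-y_i(x)$ is an average of unit-level effects that hold all treatments outside $B_i$ fixed. Under UC and CI, $\mathbf D_{B_i}$ is conditionally independent of $(Y_i(\cdot),\mathbf D_{-B_i})$. Hence

$$
\tau_i(t,t')=\mathbf E\big[y_i(Z)-y_i(X)\big]\quad\text{for every coupling of }X\sim\mu_{t'}\text{ and }Z\sim\mu_t. \tag{1}
$$

Nothing changes if the contrast also conditions on a fixed value of the ego's own treatment. Our examples have one ego, and disjoint copies give any number of egos.

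## 3 One-Step Contrasts

In this section, $a\ne b$ are two arms and $t=t'-\mathbf e_a+\mathbf e_b$, where $\mathbf e_c$ is the unit vector for arm $c$. Let $x$ have counts $t'$ and $z$ have counts $t$. We call the pair $(x,z)$ *clean* if $z$ results from switching one neighbor from $a$ to $b$ and changing nothing else. The effects of interest are the *clean effects* $y_i(z)-y_i(x)$.

### 3.1 Sign Reversal

Take three doses $0<1<2$ and two neighbors. Outcomes are additive, $y_i(x)=\beta_1(x_1)+\beta_2(x_2)$, with the following parameters.

| Neighbor $j$ | $(p_{j0},p_{j1},p_{j2})$ | $(\beta_j(0),\beta_j(1),\beta_j(2))$ |
|---|---|---|
| 1 | $(1/2,\ 1/4,\ 1/4)$ | $(0,1,2)$ |
| 2 | $(1/4,\ 1/2,\ 1/4)$ | $(0,1,8)$ |

Let $t'=(1,0,1)$ and $t=(0,1,1)$, so that $a=0$ and $b=1$. Outcomes increase strictly in each dose, and every clean effect equals $1$. However, $\mu_{t'}(0,2)=2/3$ and $\mu_t(1,2)=1/3$, so

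$$
\tau_i(t,t')=\Big(\tfrac13\cdot9+\tfrac23\cdot3\Big)-\Big(\tfrac23\cdot8+\tfrac13\cdot2\Big)=-1 .
$$

Both exposures have one neighbor on the high dose. That neighbor is less often the influential one under $t$.

### 3.2 Representation Result

**Definition 1.** A *chain* of length $r\ge1$ consists of distinct arms $a=c_0,c_1,\dots,c_r=b$ and distinct neighbors $j_1,\dots,j_r$. It *links* $x$ to $z$ if

$$
x_{j_s}=c_{s-1}\quad\text{and}\quad z_{j_s}=c_s\qquad(s=1,\dots,r),
$$

and $x$ and $z$ agree on all other neighbors.

A linked pair determines its chain. Every chain has length at most $L-1$, and the clean pairs are those linked by a chain of length one. Define

$$
w_j=\frac{p_{jb}}{p_{ja}},\qquad \Lambda_i=\frac{\max_{j\in B_i}w_j}{\min_{j\in B_i}w_j}.
$$

**Theorem 1.** *Under Assumptions UC and CI, for each $i\in\mathcal I$ there is a coupling of $X\sim\mu_{t'}$ and $Z\sim\mu_t$ such that*

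*(a) $X$ is linked to $Z$ by a chain with probability one, and*

*(b) $(X,Z)$ is clean with probability at least $1-\omega(\Lambda_i)$.*

By (1), the contrast is a convex average of chain effects with weight at least $1-\omega(\Lambda_i)$ on clean effects. This weight is about $0.83$ if the odds vary by a factor of two, and $2/3$ if they vary by a factor of four. When $L=2$, every chain has length one, and we recover Leung's theorem for an exact neighbor count.

**Remark 1.** The quantity $\omega(\Lambda)$ is the contraction coefficient of Birkhoff (1957). It is the largest total variation distance between two distributions whose likelihood ratio varies by a factor of $\Lambda$. A likelihood ratio argument can therefore deliver (b) alone, but it does not limit how many neighbors move on the exceptional event. The sharp bounds below need (a) and (b) in the same coupling.

For additive outcomes, the theorem gives a decomposition like that of Goldsmith-Pinkham, Hull and Kolesár (2024), together with a bound on the contamination weights.

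**Corollary 1.** *Under Assumptions UC and CI, suppose $y_i(x)=\sum_{j\in B_i}\beta_j(x_j)$. Let $\lambda_{jc}=\mu_t(x_j=c)-\mu_{t'}(x_j=c)$. Then*

$$
\tau_i(t,t')=\sum_j\lambda_{jb}\big(\beta_j(b)-\beta_j(a)\big)+\sum_{c\ne a,b}\sum_j\lambda_{jc}\big(\beta_j(c)-\beta_j(a)\big).
$$

*The weights $\lambda_{jb}$ are nonnegative and sum to one. For each $c\neq a,b$, we have $\sum_j\lambda_{jc}=0$ and $\sum_j\lambda_{jc}^+\le\omega(\Lambda_i)$.*

The next result identifies the mechanisms that are free of contamination.

**Proposition 1.** *Under Assumption CI, suppose $t'_c>0$ for some $c\ne a,b$. Then $\mu_{t'}$ and $\mu_t$ have a coupling supported on clean pairs if and only if $\Lambda_i=1$.*

An experimenter may thus vary propensities across strata in any way that keeps the odds between the two compared arms constant.

### 3.3 Sharp Bias Bound

Let $\Delta_i$ be the smallest clean effect. Let $\Psi_i$ be the largest value of $|y_i(z)-y_i(z')|$ over allocations $z,z'$ with counts $t$ that differ by exchanging two neighbors' treatments, or zero if there are no such pairs. Thus $\Psi_i$ measures how much the neighbors' identities matter. It is zero when outcomes depend on their treatments only through the counts.

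**Theorem 2.** *Under Assumptions UC and CI, $\tau_i(t,t')=\tau_i^*+\mathcal B_i$, where $\tau_i^*$ is a convex average of clean effects and*

$$
|\mathcal B_i|\le(L-2)\,\omega(\Lambda_i)\,\Psi_i .
$$

*In particular, $\tau(t,t')\ge0$ if $\Delta_i\ge(L-2)\,\omega(\Lambda_i)\,\Psi_i$ for all $i\in\mathcal I$.*

The example in Section 3.1 has $\tau_i^*=1$, $\Lambda_i=4$ and $\Psi_i=6$, so it attains the bound. The next theorem shows that the bound is sharp for any number of arms and any counts in the two compared arms.

**Theorem 3.** *Fix $L\ge3$, $\Lambda>1$, integers $n_a\ge1$ and $n_b\ge0$, and numbers $\delta\in\mathbb R$, $\psi>0$ and $\varepsilon>0$. There exist a degree $m$, a count vector $t'$ with $(t'_a,t'_b)=(n_a,n_b)$, a mechanism satisfying UC and CI with $\Lambda_i=\Lambda$, and nonrandom additive potential outcomes with the following properties.*

*(a) Every clean effect equals $\delta$, $\Psi_i\le\psi$, and*

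$$
\tau_i(t,t')\le\delta-(L-2)\big(\omega(\Lambda)-\varepsilon\big)\psi .
$$

*(b) Every coupling of $\mu_{t'}$ and $\mu_t$ supported on linked pairs fails to be clean with probability at least $\omega(\Lambda)-\varepsilon$.*

Hence the constants in Theorems 1 and 2 are optimal. Suppose all clean effects equal some $\delta>0$ and $\Psi_i\le\psi$. Across mechanisms and degrees with $\Lambda_i\le\Lambda$, a sign reversal is then possible exactly when $\delta<(L-2)\omega(\Lambda)\psi$.

**Remark 2.** For $L=3$, the construction uses two strata with fixed positive propensities and lets $m\to\infty$. Contamination therefore need not vanish in large neighborhoods, and it does not require propensities that tend to zero.

## 4 Ordered Treatments

Now let $t\ne t'$ be arbitrary count vectors, and let $\preceq$ be a partial order on the arms. For example, the arms may be doses, or the control arm may lie below several incomparable treatments. Leung's criterion for a valid comparison is that the two assignment vectors are ordered coordinate by coordinate. This is less demanding than cleanness, since it allows several neighbors to move as long as they all move up.

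Define the gain and loss of each arm, and their common total, by

$$
g_c=(t_c-t'_c)^+,\qquad \ell_c=(t'_c-t_c)^+,\qquad M=\sum_cg_c=\sum_c\ell_c .
$$

**Definition 2.** For distinct arms $c,c'$, the move $c\to c'$ is *active* if

$$
t'_c>0,\qquad t_{c'}>0,\qquad g_c+\ell_{c'}<M .
$$

The first two conditions say that a neighbor can start in $c$ and end in $c'$. The third says that some set of arms containing $c$ but not $c'$ loses neighbors on net.

**Theorem 4.** *(a) Suppose $c\prec c'$ for every active move $c\to c'$. Under Assumptions UC and CI, there is a coupling of $X\sim\mu_{t'}$ and $Z\sim\mu_t$ with $X_j\preceq Z_j$ for all $j\in B_i$. Hence $\tau(t,t')\ge0$ whenever each $y_i$ is nondecreasing.*

*(b) Otherwise, for every $\varepsilon>0$ there are a mechanism satisfying UC and CI and nondecreasing $\{0,1\}$-valued potential outcomes, depending on a single neighbor's treatment, such that $\tau_i(t,t')\le-1+\varepsilon$.*

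With unrestricted propensities, a count contrast therefore either always preserves the sign of monotone spillovers or admits reversals of nearly the largest possible size. The criterion simplifies when no arm is empty.

**Corollary 2.** *Suppose $t_c>0$ and $t'_c>0$ for every arm $c$. The condition in Theorem 4(a) holds if and only if $t-t'=M(\mathbf e_b-\mathbf e_a)$ for some $a\prec b$ and either*

*(i) $L=2$, or*

*(ii) $L=3$ and the remaining arm $c$ satisfies $a\prec c\prec b$.*

Consider a control, a low dose and a high dose, all occupied. Contrasting the high dose with control at a fixed low-dose count always preserves signs. The other two pairwise contrasts do not. With four or more occupied arms, no count contrast does.

## 5 Conclusion

Under unconfounded, conditionally independent assignment, count contrasts with two arms average only the intended spillover effects. With more arms, they also average the effects of displacing neighbors across the arms whose counts are held fixed. For one-step contrasts, the weight on such displacements is at most $\omega(\Lambda_i)$, which can be computed from the propensities for the two compared arms. The resulting bias is at most $(L-2)\omega(\Lambda_i)\Psi_i$. Monotonicity of outcomes protects the sign at all propensities only in the cases given by Theorem 4.

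Our constants are optimal as bounds that hold for all degrees, and smaller ones may hold for a particular count vector. We have treated exact counts only, and we leave open exposures that group counts into intervals.

## Appendix A: Supporting Lemmas

In both appendices, we fix an ego and a value of the controls and number the neighbors $1,\dots,m$. We allow the $p_{jc}$ to be arbitrary positive weights, since rescaling a row or column of $(p_{jc})$ changes no $\mu_t$. Write $p(x)=\prod_jp_{jx_j}$, also for subvectors of $x$, and let $P(t)$ be the sum of $p(x)$ over allocations with counts $t$. In Lemmas A.3 and A.4, $t=t'-\mathbf e_a+\mathbf e_b$.

The first lemma is the last-exit bijection of van Aardenne-Ehrenfest and de Bruijn (1951). Loops count as directed cycles.

**Lemma A.1.** *Consider a finite directed multigraph with distinct vertices $a$ and $\partial$. Suppose $\partial$ has one incoming edge and no outgoing edge, $a$ has one more outgoing than incoming edge, and every other vertex has equal and positive in- and out-degree. Walks from $a$ to $\partial$ that use each edge exactly once correspond bijectively, by order of use, to orderings of the outgoing edges at the vertices other than $\partial$ whose last edges contain no directed cycle.*

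*Proof.* In such a walk, the time of last departure increases strictly along last edges, so they contain no cycle. Conversely, given the orderings, start at $a$ and always take the first unused outgoing edge. By the degree conditions, the walk stops only at $\partial$, and the unused edges then have equal in- and out-degree everywhere. If a vertex has an unused outgoing edge, its last edge is unused, so the head of that edge also has an unused outgoing edge. Repeating this would produce a cycle of last edges. Hence all edges are used. ∎

**Lemma A.2** (Alexandrov's inequality). *If $\xi,\eta\in\mathbb R^m$ and the $m\times(m-2)$ matrix $A$ have positive entries, then the permanent satisfies*

$$
\operatorname{per}(\xi,\eta,A)^2\ge\operatorname{per}(\xi,\xi,A)\operatorname{per}(\eta,\eta,A).
$$

*Proof.* See van Lint (1981). ∎

The next lemma constructs a chain coupling with an explicit symmetry. It superposes two allocations to form a graph, as Kahn and Neiman (2012) do, and adapts the reversibility of loop-erased random walk (Lawler, 1991) to a walk that never reuses an edge. For two arms, it is essentially the coupling of Broman et al. (2012).

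**Lemma A.3.** *There is a coupling $\pi$ of $\mu_{t'}$ and $\mu_t$, supported on linked pairs, of the form*

$$
\pi(x,z)=\Phi(V,J,x_{-J})\prod_{s=1}^rp_{j_sc_{s-1}}\,p_{j_sc_s}, \tag{2}
$$

*where $V=\{c_0,\dots,c_r\}$ and $J=\{j_1,\dots,j_r\}$ are the unordered sets of arms and neighbors in the chain.*

*Proof.* **Construction.** Draw $X\sim\mu_{t'}$ and $U\sim\mu_t$ independently. Form a directed multigraph on $\mathcal L\cup\{\partial\}$ with an edge labeled $j$ from $X_j$ to $U_j$ for each neighbor $j$, and one further edge from $b$ to $\partial$. Arm $c$ has out-degree $\bar t_c=\max\{t_c,t'_c\}$ and in-degree $\bar t_c-\mathbf 1\{c=a\}$.

Start a walk at $a$, and at each step leave by a uniformly chosen unused outgoing edge. By the degree counts, the walk can stop only at $\partial$. At each visited arm, mark the edge by which the walk last left it. Last departure times increase along marked edges, so following them from $a$ leads through distinct arms to $b$ and then to $\partial$. The part from $a$ to $b$ is a chain. Let $Z$ agree with $U$ on the neighbors in this chain and with $X$ elsewhere. Let $\pi$ be the law of $(X,Z)$. Its first marginal is $\mu_{t'}$.

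**Product form.** Fix a chain $\gamma$ with sets $V,J$, and values $(x,u)$ whose graph contains $\gamma$. A walk that produces $\gamma$ uses the edges of $\gamma$, the edge to $\partial$, and a set $E$ of edges with labels outside $J$. The set $E$ is *balanced*, meaning that its in- and out-degrees agree at each arm. The walk leaves arm $c$ exactly

$$
k_c=(\text{out-degree of }c\text{ in }E)+\mathbf 1\{c\in V\}
$$

times, so its probability is $\prod_c(\bar t_c-k_c)!/\bar t_c!$.

We count these walks for a given balanced $E$ using Lemma A.1. The last edges at arms in $V$ are prescribed, and they lead to $\partial$. Let $F(E,V)$ be the number of ways to choose one outgoing edge of $E$ at each arm $c\notin V$ with $k_c\ge1$ so that the chosen edges contain no directed cycle. The remaining outgoing edges can be ordered freely. The probability of producing $\gamma$ is therefore

$$
Q(V,J,x_{-J},u_{-J})=\sum_{E\text{ balanced}}F(E,V)\prod_{c:\,k_c\ge1}\frac{(k_c-1)!\,(\bar t_c-k_c)!}{\bar t_c!}.
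$$

This depends on $\gamma$ only through $V$ and $J$. Summing over $u$ gives (2) with

$$
\Phi(V,J,x_{-J})=\frac{p(x_{-J})}{P(t)P(t')}\sum_{u_{-J}}p(u_{-J})\,Q(V,J,x_{-J},u_{-J}),
$$

where $u_{-J}$ ranges over subvectors with the same counts as $x_{-J}$.

**Second marginal.** Repeat the construction with the roles of $(a,t')$ and $(b,t)$ interchanged, and call the resulting law $\pi^{\rm rev}$. Its first marginal is $\mu_t$. A chain from $a$ to $b$ links $x$ to $z$ exactly when its reversal links $z$ to $x$. The reversal has the same $V$ and $J$ and the same product in (2). Moreover, $z_{-J}=x_{-J}$, and $\bar t$ and $P(t)P(t')$ are symmetric in $(t,t')$. Hence $\pi(x,z)=\pi^{\rm rev}(z,x)$, so the second marginal of $\pi$ is $\mu_t$. ∎

**Lemma A.4.** *Suppose $1<w_j<\Gamma$ for all $j$. Let $\theta_j=(w_j-1)/(\Gamma-1)$ and*

$$
H(x)=\sum_{j:\,x_j=a}\theta_j+\sum_{j:\,x_j=b}\frac{\Gamma\theta_j}{w_j}.
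$$

*Then $\mathbf E_{\mu_t}H-\mathbf E_{\mu_{t'}}H\le\omega(\Gamma)$.*

*Proof.* Put $\eta_j=\theta_jp_{ja}$ and $\xi_j=(1-\theta_j)p_{ja}$. These are positive, and

$$
p_{ja}=\xi_j+\eta_j,\qquad p_{jb}=\xi_j+\Gamma\eta_j .
$$

For $s>0$, replace columns $a$ and $b$ of $(p_{jc})$ by $\xi+s\eta$ and $\xi+\Gamma s\eta$. Let $P_s(\cdot)$ be the resulting version of $P(\cdot)$. The logarithmic derivative of the weight of $x$ at $s=1$ is $H(x)$, so

$$
\mathbf E_{\mu_t}H-\mathbf E_{\mu_{t'}}H=\frac{d}{ds}\log\frac{P_s(t)}{P_s(t')}\bigg|_{s=1}. \tag{3}
$$

Let $A(s)$ be the $m\times(m-1)$ matrix with $t'_c-\mathbf 1\{c=a\}$ copies of column $c$ for each arm $c$. Then

$$
P_s(t')\prod_ct'_c!=\operatorname{per}(\xi+s\eta,A(s)),\qquad 
P_s(t)\prod_ct_c!=\operatorname{per}(\xi+\Gamma s\eta,A(s)).
$$

By multilinearity, $P_s(t)/P_s(t')$ is a constant multiple of

$$
\frac{1+\Gamma sh(s)}{1+sh(s)},\qquad\text{where}\quad h(s)=\frac{\operatorname{per}(\eta,A(s))}{\operatorname{per}(\xi,A(s))}.
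$$

We claim that $h$ is nonincreasing. Each column of $A(s)$ that depends on $s$ has the form $\xi+v\eta$ with $v$ increasing in $s$. Vary one such column while holding the other columns $A^\circ$ fixed. The ratio defining $h$ is then

$$
\frac{\operatorname{per}(\eta,\xi,A^\circ)+v\operatorname{per}(\eta,\eta,A^\circ)}{\operatorname{per}(\xi,\xi,A^\circ)+v\operatorname{per}(\xi,\eta,A^\circ)},
$$

which is nonincreasing in $v$ by Lemma A.2. Changing the columns one at a time proves the claim.

Writing $h=h(1)$, the right side of (3) is

$$
\frac{(\Gamma-1)\big(h+h'(1)\big)}{(1+\Gamma h)(1+h)}
\le\frac{\Gamma-1}{1+\Gamma+\Gamma h+1/h}
\le\frac{\Gamma-1}{(1+\sqrt\Gamma)^2}=\omega(\Gamma).\qquad∎
$$

## Appendix B: Proofs

**Proof of Theorem 1.** We start from the coupling $\pi$ of Lemma A.3, move as much mass as a pairwise cancellation allows onto clean pairs, and then bound what remains.

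*Step 1: cancellation.* Let $(x,z)$ be linked by a chain of length $r\ge2$, with first neighbor $j=j_1$ and last neighbor $j'=j_r$. Define its *mirror* $(\tilde x,\tilde z)$ by

$$
\tilde x=z\text{ with }j'\text{ moved from }b\text{ to }a,\qquad 
\tilde z=x\text{ with }j\text{ moved from }a\text{ to }b .
$$

The mirror is linked by the chain with arms $a,c_{r-1},\dots,c_1,b$ and neighbors $j_r,\dots,j_1$. Mirroring is an involution without fixed points, so it splits the non-clean linked pairs into couples.

The two members of a couple have the same $V$, $J$ and $x_{-J}$. Their products in (2) differ only in that the factor $p_{ja}p_{j'b}$ is replaced by $p_{j'a}p_{jb}$. Hence, for some $\nu\ge0$ depending on the couple,

$$
\pi(x,z)=\nu w_{j'},\qquad\pi(\tilde x,\tilde z)=\nu w_j .
$$

The crossed pairs $(x,\tilde z)$ and $(\tilde x,z)$ are clean. For each couple, remove mass $\min\{\pi(x,z),\pi(\tilde x,\tilde z)\}$ from both members and add it to both crossed pairs. This preserves the marginals. The new coupling satisfies (a), and its non-clean mass is

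$$
\rho=\sum_{\text{couples}}\nu\,|w_{j'}-w_j| .
$$

*Step 2: the remaining mass.* Fix $\Gamma>\Lambda_i$ and rescale column $b$ so that $1<w_j<\Gamma$ for all $j$. This changes neither $\pi$ nor $\rho$, and we take $\nu$ to refer to the rescaled weights. Let $\theta_j$ and $H$ be as in Lemma A.4. A linked pair with first neighbor $j$ and last neighbor $j'$ has

$$
H(z)-H(x)=\frac{\Gamma\theta_{j'}}{w_{j'}}-\theta_j .
$$

For a clean pair, $j=j'$ and this is nonnegative. Since $\Gamma-w_j=(\Gamma-1)(1-\theta_j)$, each couple contributes to $\mathbf E_\pi[H(Z)-H(X)]$ the amount

$$
\begin{aligned}
\nu\big(\Gamma\theta_{j'}-w_{j'}\theta_j+\Gamma\theta_j-w_j\theta_{j'}\big)
&=\nu(\Gamma-1)\big[\theta_{j'}(1-\theta_j)+\theta_j(1-\theta_{j'})\big]\\
&\ge\nu(\Gamma-1)|\theta_{j'}-\theta_j|\\
&=\nu\,|w_{j'}-w_j| .
\end{aligned}
$$

Summing and applying Lemma A.4 gives $\rho\le\mathbf E_{\mu_t}H-\mathbf E_{\mu_{t'}}H\le\omega(\Gamma)$. Letting $\Gamma\downarrow\Lambda_i$ proves (b). ∎

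**Proof of Corollary 1.** The decomposition follows from (1) and $\sum_c\lambda_{jc}=0$. In the coupling of Theorem 1, $\lambda_{jc}$ is the probability that $j$ enters $c$ minus the probability that $j$ leaves $c$. Exactly one neighbor enters $b$, and none leaves it. Any arm $c\ne a,b$ has as many entries as exits. It has at most one entry, and none if the pair is clean. The claims follow by taking expectations. ∎

**Proof of Proposition 1.** Sufficiency follows from Theorem 1 and $\omega(1)=0$.

For necessity, let $R$ be the set of neighbors in arm $a$ or $b$, and let $k=t'_b$. The size of $R$ is fixed, with $k+1\le|R|\le m-1$, and every set of that size has positive probability. A clean coupling leaves $R$ unchanged, so $R$ has the same law under $\mu_t$ and $\mu_{t'}$. The likelihood ratio of these laws is proportional to $\sigma_{k+1}(w_R)/\sigma_k(w_R)$, where $\sigma_k$ is the $k$th elementary symmetric polynomial. This ratio must therefore be constant in $R$.

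Given $j\ne j'$, choose a set $R^\circ$ of size $|R|-1$ that contains neither. Evaluating the polynomials at $w_{R^\circ}$, with $\sigma_{-1}=0$, the ratio at $R^\circ\cup\{j\}$ is

$$
\frac{\sigma_{k+1}+w_j\sigma_k}{\sigma_k+w_j\sigma_{k-1}} .
$$

Newton's inequalities give $\sigma_k^2>\sigma_{k-1}\sigma_{k+1}$, so this is strictly increasing in $w_j$. Comparing with $R^\circ\cup\{j'\}$ yields $w_j=w_{j'}$. ∎

**Proof of Theorem 2.** Take $(X,Z)$ from Theorem 1, with chain length $r$. Let $\tilde Z$ be $X$ with the first neighbor of the chain moved from $a$ to $b$. Then $(X,\tilde Z)$ is clean. By (1), the decomposition holds with

$$
\tau_i^*=\mathbf E[y_i(\tilde Z)-y_i(X)],\qquad\mathcal B_i=\mathbf E[y_i(Z)-y_i(\tilde Z)] .
$$

Starting from $\tilde Z$, exchange the treatments of $j_1$ and $j_2$, then those of $j_2$ and $j_3$, and so on. After $r-1$ exchanges we reach $Z$. Hence

$$
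|\mathcal B_i|\le\Psi_i\,\mathbf E[r-1]\le(L-2)\,\Psi_i\,\mathbf P(r>1)\le(L-2)\,\omega(\Lambda_i)\,\Psi_i .
$$

The last claim follows because $\tau_i^*\ge\Delta_i$. ∎

**Proof of Theorem 3.** *Step 1: the mechanism.* Give arms $a$ and $b$ the label $0$, and give the other arms the labels $1,\dots,L-2$. Labels are read modulo $L-1$. Let $\bar n=n_a+n_b$ and $N\ge\bar n$. Divide the neighbors into groups $s=0,\dots,L-2$, each of size $2N$.

For now, group $s$ has positive weight only on arms with labels $s$ and $s+1$. All these weights equal $1$, except that group $L-2$ has weight $\Lambda^{-1/2}$ on $a$ and $\Lambda^{1/2}$ on $b$.

Let $t'$ be the counts of the following reference allocation.

- Group $0$ has $n_a$ members in $a$, $n_b$ in $b$, and the rest at label $1$.
- Each group $s$ with $0<s<L-2$ is split evenly between its two labels.
- Group $L-2$ is entirely at label $L-2$.

Consider any allocation of positive weight with counts $t'$ or $t$. Let $K_a$ and $K_b$ be the numbers of members of group $L-2$ in arms $a$ and $b$, and let $K=K_a+K_b$. Each label is used by only two groups and has a fixed total. Going around the labels in order, each group $s$ therefore has exactly $K$ more members at label $s+1$ than in the reference allocation.

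Under $t'$, the total weight of the allocations with given $(K_a,K_b)$ is

$$
\frac{(2N)!}{(n_a-K_a)!\,(n_b-K_b)!\,(2N-\bar n+K)!}\cdot
\frac{(2N)!\;\Lambda^{(K_b-K_a)/2}}{K_a!\,K_b!\,(2N-K)!}\cdot
\binom{2N}{N+K}^{L-3}.
$$

Divide by $(2N)^{\bar n}\binom{2N}{N}^{L-3}$ and let $N\to\infty$. The limit is proportional to $\binom{n_a}{K_a}\binom{n_b}{K_b}\Lambda^{(K_b-K_a)/2}$. Thus $K_a$ and $K_b$ converge in law to independent binomials, and

$$
\mathbf E_{\mu_{t'}}K\to\frac{n_a+n_b\sqrt\Lambda}{1+\sqrt\Lambda}.
$$

The same calculation applies to $t$, with $(n_a-1,n_b+1)$ in place of $(n_a,n_b)$. Hence

$$
\mathbf E_{\mu_t}K-\mathbf E_{\mu_{t'}}K\to\omega(\Lambda). \tag{4}
$$

*Step 2: the outcomes.* Let $s(j)$ be the group of neighbor $j$, and let $[\,\cdot\,]\in\{0,\dots,L-2\}$ denote the residue modulo $L-1$. For every allocation, define

$$
\phi(x)=\frac1{L-1}\sum_j\big[s(j)-\operatorname{label}(x_j)\big],\qquad 
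y_i(x)=\delta\,|\{j:x_j=b\}|-\psi\,\phi(x),
$$

and set $Y_i(\mathbf d)=y_i(\mathbf d_{B_i})$. These outcomes are additive and nonrandom, so UC holds. A clean switch leaves $\phi$ unchanged, so every clean effect equals $\delta$.

An exchange affects two of the residues. Their sum is unchanged modulo $L-1$ and always lies in $[0,2L-4]$, so it changes by at most $L-1$. Thus an exchange changes $\phi$ by at most one, and $\Psi_i\le\psi$.

A member of group $s$ has residue $0$ at label $s$ and residue $L-2$ at label $s+1$. There are $L-1$ groups. On allocations of positive weight with counts $t$ or $t'$, it follows that $\phi$ equals $(L-2)K$ plus a common constant. By (4), we can fix $N$ so that

$$
\mathbf E_{\mu_t}\phi-\mathbf E_{\mu_{t'}}\phi>(L-2)\big(\omega(\Lambda)-\varepsilon\big). \tag{5}
$$

*Step 3: positivity.* Replace each zero weight by $\kappa>0$ and normalize the rows. Then CI holds. We have $w_j=\Lambda$ in group $L-2$ and $w_j=1$ elsewhere, so $\Lambda_i=\Lambda$. Since $P(t)$ and $P(t')$ are positive at $\kappa=0$, both conditional laws are continuous there, and (5) persists for small $\kappa$. Part (a) follows from (1) and (5).

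If $x$ is linked to $z$ by a chain of length $r$, then $z$ is reached by one clean switch and $r-1$ exchanges, as in the proof of Theorem 2. Hence $\phi(z)-\phi(x)\le(L-2)\mathbf 1\{r>1\}$. Taking expectations and using (5) proves (b). ∎

**Proof of Theorem 4.** Call an arm *gaining* if $g_c>0$, *losing* if $\ell_c>0$, and *shared* if $t_c>0$ and $t'_c>0$.

*Part (a).* It suffices to construct a coupling in which every neighbor who changes arms makes an active move. The first two conditions of Definition 2 hold for any move that occurs in a coupling. Call a pair of arms $(c,c')$ *exceptional* if

$$
t'_c>0,\qquad t_{c'}>0,\qquad 0<g_c<M,\qquad 0<\ell_{c'}<M,\qquad g_c+\ell_{c'}\ge M .
$$

*Case 1: no pair is exceptional.* Pass from $t'$ to $t$ in $M$ steps, each shifting one count from a losing arm to a gaining arm, and compose the couplings of Theorem 1. In a chain, nobody leaves the final arm or enters the initial arm. Hence nobody ever leaves an arm with $g_c=M$ or enters an arm with $\ell_{c'}=M$. Every net move $c\to c'$ thus has $g_c<M$ and $\ell_{c'}<M$. If it also had $g_c+\ell_{c'}\ge M$, both terms would be positive and $(c,c')$ would be exceptional. So the move is active.

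*Case 2: some pair $(c,c')$ is exceptional.* Both $c$ and $c'$ are shared. We claim that no other arm $f$ is shared.

- If $f$ is shared and $\ell_f=0$, then $c\to f$ and $f\to c$ are both active, because $g_c<M$ and $g_f\le M-g_c<M$.
- If $f$ is shared and $\ell_f>0$, then $f\to c'$ and $c'\to f$ are both active, because $\ell_{c'}<M$ and $\ell_f\le M-\ell_{c'}<M$.

Either conclusion contradicts the hypothesis of (a), since $\preceq$ is antisymmetric. This proves the claim. It follows that exactly $M-\ell_{c'}$ neighbors lie outside $\{c,c'\}$ under $t'$.

Draw $X\sim\mu_{t'}$ and $Z\sim\mu_t$ independently. Let $S$ be the set of neighbors who lie outside $\{c,c'\}$ in $X$ or in $Z$. Condition on $(S,X_S,Z_S)$. Then $X_{-S}$ and $Z_{-S}$ follow two-arm conditional laws with the same weights and fixed counts.

Arm $c$ has at most $t'_c$ members in $X_{-S}$. A neighbor in $S$ with $Z_j=c$ must have $X_j\notin\{c,c'\}$. The number of members of arm $c$ in $Z_{-S}$ is therefore at least

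$$
t_c-(M-\ell_{c'})=t'_c+g_c+\ell_{c'}-M\ge t'_c .
$$

By repeated use of Theorem 1 with two arms, we can recouple $X_{-S}$ and $Z_{-S}$ so that only the move $c'\to c$ occurs. This move is active because $g_{c'}=\ell_c=0$.

It remains to check a move $f\to f'$ by a neighbor in $S$. If $f\notin\{c,c'\}$, then $t'_f>0=t_f$, so $g_f=0$ and $\ell_{f'}\le M-\ell_f<M$. If $f'\notin\{c,c'\}$, then $t_{f'}>0=t'_{f'}$, so $\ell_{f'}=0$ and $g_f\le M-g_{f'}<M$. In both cases the move is active.

*Part (b).* Let $c\to c'$ be active with $c\not\preceq c'$. Rank the arms as follows: first the losing arms other than $c$ and $c'$, then $c$, then $c'$, and then the rest.

The vectors $t'-\mathbf e_c$ and $t-\mathbf e_{c'}$ are nonnegative and have the same total. The partial sums of their difference, taken in rank order, are nonnegative:

- Before $c$, only losing arms have been included.
- Through $c$, the partial sum is $M-\ell_{c'}-g_c-1\ge0$.
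- From $c'$ on, the partial sum equals the total gain of the arms not yet included, none of which is losing.

Assign neighbors $2,\dots,m$ to arms in increasing rank, once according to $t'-\mathbf e_c$ and once according to $t-\mathbf e_{c'}$. Add $x_1=c$ to the first assignment and $z_1=c'$ to the second. This gives allocations $x$ and $z$ with counts $t'$ and $t$ such that $\operatorname{rank}(x_j)\le\operatorname{rank}(z_j)$ for all $j$.

Give neighbor $j$ weight $1$ on the arms $x_j$ and $z_j$ and weight $\kappa>0$ on the others. Among allocations $u$ with $u_j\in\{x_j,z_j\}$ for all $j$, the total rank is uniquely minimized by $x$ and uniquely maximized by $z$. Counts determine the total rank, so $x$ is the only such allocation with counts $t'$, and $z$ is the only one with counts $t$. Hence $\mu_{t'}(x)\to1$ and $\mu_t(z)\to1$ as $\kappa\to0$.

Let $Y_i(\mathbf d)=\mathbf 1\{c\preceq d_1\}$. This outcome is nondecreasing, equals one at $x$, and equals zero at $z$. Therefore $\tau_i(t,t')\to-1$. ∎

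**Proof of Corollary 2.** Every arm is shared, so $c\to c'$ is active exactly when $g_c+\ell_{c'}<M$. Both directions are then active between two gaining arms, between two losing arms, and between two arms with unchanged counts. The condition in Theorem 4(a) therefore requires exactly one losing arm $a$, exactly one gaining arm $b$, and at most one further arm $c$. In that case, the active moves are $a\to b$ and, if $c$ exists, $a\to c$ and $c\to b$. The result follows. ∎

## References

Aronow, P. M., and C. Samii (2017). "Estimating Average Causal Effects under General Interference, with Application to a Social Network Experiment." *Annals of Applied Statistics* 11, 1912–1947.

Birkhoff, G. (1957). "Extensions of Jentzsch's Theorem." *Transactions of the American Mathematical Society* 85, 219–227.

Borcea, J., P. Brändén, and T. M. Liggett (2009). "Negative Dependence and the Geometry of Polynomials." *Journal of the American Mathematical Society* 22, 521–567.

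Broman, E., T. van de Brug, W. Kager, and R. Meester (2012). "Stochastic Domination and Weak Convergence of Conditioned Bernoulli Random Vectors." *ALEA* 9, 403–434.

Cai, J., A. de Janvry, and E. Sadoulet (2015). "Social Networks and the Decision to Insure." *American Economic Journal: Applied Economics* 7(2), 81–108.

Chan, S. H. (2025). "Normalized Matching Property for Competing Urn Models." arXiv:2509.06273.

Efron, B. (1965). "Increasing Properties of Pólya Frequency Functions." *Annals of Mathematical Statistics* 36, 272–279.

Goldsmith-Pinkham, P., P. Hull, and M. Kolesár (2024). "Contamination Bias in Linear Regressions." *American Economic Review* 114, 4015–4051.

Kahn, J., and M. Neiman (2012). "Conditional Negative Association for Competing Urns." *Random Structures & Algorithms* 41, 262–281.

Lawler, G. F. (1991). *Intersections of Random Walks*. Birkhäuser.

Leung, M. P. (2024). "Identifying Treatment and Spillover Effects Using Exposure Contrasts." arXiv:2403.08183.

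Sävje, F. (2024). "Causal Inference with Misspecified Exposure Mappings: Separating Definitions and Assumptions." *Biometrika* 111, 1–15.

van Aardenne-Ehrenfest, T., and N. G. de Bruijn (1951). "Circuits and Trees in Oriented Linear Graphs." *Simon Stevin* 28, 203–217.

van Lint, J. H. (1981). "Notes on Egoritsjev's Proof of the van der Waerden Conjecture." *Linear Algebra and Its Applications* 39, 1–8.

Vazquez-Bare, G. (2023). "Identification and Estimation of Spillover Effects in Randomized Experiments." *Journal of Econometrics* 237(1), 105237.
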